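# When Is Activation Steering Equivalent to Context?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent account of degradation in long steered generations treats steering as additional context. It writes the expected score of the next token as $m(q+g(\lambda))$, where $q$ is a context score, $\lambda$ is the steering coefficient, and $m$ and $g$ are unspecified monotone functions. We ask which language models behave in this way. If the logits are affine in $\lambda$, we prove that either $g$ is linear or logarithmic, or $m(u)$ is a rational function of $u$ or of a single exponential, of degree less than the vocabulary size. For context-independent logit shifts outside finitely many hyperplanes, we determine the model itself: its next-token distributions form an exponential family or a two-component mixture. An S-shaped $m$ with a nonlinear $g$ must then be logistic. It follows that a linear concept effect and a quadratic degradation effect are generically incompatible unless the model ignores its context. Six tokens with additively related shifts realize both effects exactly.

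## 1 Introduction

A language model can be pushed toward a behavior by text that exhibits the behavior, or by a vector added to its activations (Turner et al., 2023; Rimsky et al., 2024). Anonymous (2027) builds a theory of long generations on an exchange rate between these two interventions. Steering with coefficient $\lambda$ is assumed to affect the expected next-token score as an increase $g(\lambda)$ in the context score would. Generation then reduces to scalar dynamics, with a plateau, an exit time, and a critical coefficient. The assumption is made twice: for a concept score, whose increase is linear in small $\lambda$, and for a degradation score, whose increase is quadratic.

The assumption is offered as nonparametric, since it requires only monotonicity and mild regularity. However, the same work also models steering as an exponential tilt of the next-token distribution. A tilt can move an expectation along only a limited set of curves, and the exchange rate must be the same at every context. We determine what these two requirements imply together.

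**Contributions.**

(i) We show that equivalence forces a parametric form for the exchange rate or the response curve, even when the logit shifts depend on the context. In particular, $g(\lambda)=\kappa\lambda^2$ is never exact (Theorem 1).

(ii) For generic context-independent shifts, we find all models in which equivalence holds (Theorem 2). This derives a logistic response and a binary latent variable, and gives a formula for the critical coefficient.

(iii) We prove that generic shifts cannot support both the linear concept effect and the quadratic degradation effect in a model that uses its context (Theorem 3).

(iv) We show that the classification is stable near each generic shift vector, and construct non-generic models that have both effects (Propositions 1 and 2).

**Related work.** The closest positive result is that of Bigelow et al. (2025). They assume Bayesian inference over a concept and its complement, together with a linear representation, and deduce a sigmoid in which context and steering add. Our Corollary 1 goes in the opposite direction, from additivity on an unknown scale to the sigmoid and the two hypotheses. Taimeskhanov et al. (2026) derive the tilt and express concept probabilities through a hyperbolic tangent of a context-dependent function of $\lambda$. Pinto (2026) compares such curves across two contexts empirically. Taimeskhanov & Garreau (2026) study steered sampling through the full vector of token frequencies, without a scalar reduction. Mishra et al. (2026) show that prompts generically cannot reproduce steered activations. The equivalence studied here is weaker, as it concerns one expected score.

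Two classical results anticipate parts of Theorem 2. Kagan (2001) characterizes the logistic link by its invariance under reweighting of a binary outcome, which corresponds to two tokens with fixed scores. The fractional linear transformations of probability and score are those of Bolker (1966), who obtains them from an ordering of conditional expectations over all events of an atomless algebra. We have only one ray of tilts on a finite set. The two families in Theorem 2 are the two kinds of geodesic in information geometry (Amari & Nagaoka, 2000), a geometry that Park et al. (2026) apply to steering. Our continuation argument adapts a standard device from the theory of addition theorems (see Villarino, 2013).

## 2 Theoretical Framework

We first constrain the response curve, then the next-token distributions, and finally the two scores jointly. Appendix A contains the full proofs.

### 2.1 Notation and setup

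Let $\mathcal V$ be a vocabulary of $n\ge2$ tokens. Each context $c$ has a context score $q_c\in\mathbb R$ and three vectors indexed by $\mathcal V$: a next-token distribution $p_c$ with full support, token scores $z_c$, and logit shifts $r_c$. Operations on vectors are entrywise. Steering adds $\lambda r_c$ to the logits, so the expected next-token score is

$$H_c(\lambda)=\frac{N_c(\lambda)}{D_c(\lambda)}:=\frac{\sum_y p_c(y)z_c(y)e^{\lambda r_c(y)}}{\sum_y p_c(y)e^{\lambda r_c(y)}}.\tag{1}$$

The tilt used by Anonymous (2027) has $r_c=r$ for every $c$. There, $r$ is the average of $\log p_c$ over concept contexts minus its average over contrast contexts. The following condition is Assumption 1 of that work, restricted to a range $[0,\Lambda]$ with $\Lambda>0$.

**Assumption 1 (Equivalence).** *There are a non-decreasing, locally Lipschitz $m:\mathbb R\to\mathbb R$ and a continuous, non-decreasing $g:[0,\Lambda]\to\mathbb R$ with $g(0)=0$ such that*

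$$H_c(\lambda)=m\big(q_c+g(\lambda)\big)\qquad\text{for all }c\text{ and all }\lambda\in[0,\Lambda].\tag{2}$$

Equation 2 has content only if different contexts can be compared.

**Assumption 2 (Comparable contexts).** *The quantities $q_c,z_c,r_c$ are uniformly bounded, $q_c$ takes infinitely many values, some $H_c$ is nonconstant, and $U:=\bigcup_c\,(q_c,q_c+g(\Lambda))$ is an interval.*

The last condition says that steering bridges the gaps between context scores. We impose no rule for updating $q_c$, so weighted averages of past token scores are included. Our question is: ***Which next-token distributions, and which functions $m$ and $g$, satisfy Eq. 2?***

### 2.2 Admissible response curves

An *exponential sum* is a finite sum $\sum_j a_je^{\omega_j\lambda}$ with complex coefficients and real frequencies. Let $\mathcal K$ be the field of quotients of exponential sums.

**Theorem 1 (Equivalence is parametric).** *Under Assumptions 1 and 2, $g$ is real analytic on $[0,\Lambda]$, and at least one of the following holds.*

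*(i) $g'(\lambda)=\kappa/(1+\beta\lambda)$ for some $\kappa>0$ and $\beta\in\mathbb R$.*

*(ii) There is a rational function $\Phi$ of degree at most $n-1$ such that either $m(u)=\Phi(u)$ on $U$ and $g\in\mathcal K$, or $m(u)=\Phi(e^{\alpha u})$ on $U$ and $e^{\alpha g}\in\mathcal K$. Here $\alpha\neq0$ is real or purely imaginary.*

*If $r_c$ does not depend on $c$, the dichotomy holds with $\beta=0$. The degree bound is sharp.*

*Proof sketch.* Accumulating context scores force analyticity and yield an analytic curve of solutions of Eq. 2. If the frequencies must move along this curve, a grading argument gives (i). Otherwise, translation extends $m$ to the complex plane. A nonconstant $g'$ is unbounded there, so $g$ spreads a small disc over a large region. On a small disc, a quotient of the form in Eq. 1 takes each value at most $n-1$ times. Hence so does $m$, up to its periods. Appendix A.1 gives the details.

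The logarithmic case of (i) occurs when context and steering both scale an inverse temperature, as with $p_c\propto\exp(e^{q_c}r)$, $r_c=e^{q_c}r$, and $z_c=r$. A quadratic onset has $g'(0)=0$ and therefore falls under (ii). In that case $g'\in\mathcal K$, which excludes $g(\lambda)=\kappa\lambda^2$.

### 2.3 Generic steering vectors

We now take $r_c=r$. When $g$ is nonlinear, a response of degree greater than one turns out to require additive relations among the shifts.

**Definition 1 (Non-resonance).** *The vector $r$ is* non-resonant *if its entries are distinct and some token $y_*$ occurs equally often on the two sides of every equality*

$$r(y_1)+\dots+r(y_k)=r(y_1')+\dots+r(y_k'),\qquad k\le 2n-2.$$

Every vector outside a finite union of hyperplanes is non-resonant.

**Theorem 2 (Exponential family or mixture).** *Suppose Assumptions 1 and 2 hold and $r$ is non-resonant. Fix a reference context $o$ and write $t=q_c-q_o$. At least one of the following holds.*

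*(i) $g(\lambda)=\kappa\lambda$ and, for every $c$, $z_c=z_o$ and $p_c\propto p_o\,e^{tr/\kappa}$.*

*(ii) On $U$, $m$ solves a Riccati equation $m'=Q(m)$, where $Q$ is a real polynomial of degree at most two. Let $T_t(v)=(a_tv+b_t)/(a'_tv+b'_t)$ be its flow. Then, for every $c$,*

$$z_c=T_t(z_o),\qquad p_c\propto p_o\,(a'_tz_o+b'_t).\tag{3}$$

*In particular, the plane $\operatorname{span}(p_c,p_cz_c)$ does not depend on $c$, and all the $p_c$ lie on one line segment.*

*Proof sketch.* If $g$ is nonlinear, Theorem 1 gives a polynomial relation of bounded degree between any two curves $H_c$. Non-resonance allows us to treat $e^{\lambda r(y_*)}$ as an indeterminate in this relation. Both curves have degree one in that indeterminate, so the relation is fractional linear. Appendix A.2 gives the details.

In case (i), the context acts as a steering coefficient itself. In case (ii), it sets the weight of a mixture, which the next result makes explicit. Write $\sigma(u)=1/(1+e^{-u})$.

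**Corollary 1 (Logistic response).** *In the setting of Theorem 2, let $g$ be nonlinear. Suppose that $m'$ has a strict local maximum in $U$, or that $z_c$ does not depend on $c$. Then there are $z_-<z_+$, $\alpha>0$, $h\in\mathbb R$, and vectors $P_0,P_1$ of total mass one such that $m(u)=z_-+(z_+-z_-)\,\sigma(\alpha u-h)$ on $U$ and, with $\pi_c=\sigma(\alpha q_c-h)$,*

$$p_c=(1-\pi_c)P_0+\pi_cP_1,\qquad \frac{z_c-z_-}{z_+-z_-}=\frac{\pi_cP_1}{p_c},\qquad g(\lambda)=\frac1\alpha\log\frac{\sum_yP_1(y)e^{\lambda r(y)}}{\sum_yP_0(y)e^{\lambda r(y)}}.\tag{4}$$

*The vectors $P_0,P_1$ are probability distributions if the token scores lie in $[z_-,z_+]$. This is automatic when $z_c$ does not depend on $c$.*

When $P_0$ and $P_1$ are distributions, Eq. 4 is Bayes' rule. The context sets the prior log-odds, the rescaled token score is a posterior probability, and $\alpha g$ is a log Bayes factor. A quadratic onset means that $r$ has the same mean under both hypotheses, and then

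$$g(\lambda)=\frac{\operatorname{Var}_{P_1}(r)-\operatorname{Var}_{P_0}(r)}{2\alpha}\,\lambda^2+O(\lambda^3).$$

Conversely, Eq. 4 defines a solution of Eq. 2 whenever the $p_c$ are positive and $g$ is increasing. Any $r$ with at least three distinct values therefore supports a single score with quadratic onset: concentrate $P_0$ on an intermediate token, and spread $P_1$ over the others with the same mean shift.

Equation 4 also determines the critical coefficient. By Theorem 2 of Anonymous (2027), a mean-field trajectory starting at $z_1$, with $z_1+g<z_{\max}$, exits exactly when $g>u-m(u)$ throughout $[z_1+g,z_{\max}]$. Take $m(u)=\sigma(\alpha u-h)$ with $\alpha>4$, and set $\pi_\pm=\frac12(1\pm\sqrt{1-4/\alpha})$ and $u_\pm=m^{-1}(\pi_\pm)$. On $(-\infty,u_+]$, the function $u-m(u)$ is largest at $u_-$. Thus, if $z_1<\pi_-$ and $z_{\max}\in[u_-,u_+]$, exit occurs exactly when

$$\frac{\mathbb E_{P_1}e^{\lambda r}}{\mathbb E_{P_0}e^{\lambda r}}>\frac{\pi_-}{1-\pi_-}\,e^{h-\alpha\pi_-}.$$

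### 2.4 Concept and degradation together

Now let one model carry concept scores $s_c$ and degradation scores $d_c$, each with its own context score and its own functions $m$ and $g$.

**Theorem 3 (The two effects are generically incompatible).** *Let $r$ be non-resonant, and let both scores satisfy Assumptions 1 and 2. If $g_s'(0)>0$ and $g_d'(0)=0$, then $p_c$ does not depend on $c$. In particular, $r$ cannot be a difference of averages of the vectors $\log p_c$.*

*Proof sketch.* The degradation score confines the $p_c$ to a segment, whereas an exponential family on more than two tokens is curved. The concept score must therefore come from the same mixture. It is then an affine function of the degradation score at each context and has the same onset. Appendix A.3 gives the details.

Thus the linear and quadratic effects can both hold exactly for a difference-of-means vector only if its logit shifts are resonant.

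## 3 From Exact to Approximate Equivalence

Measurements can support Eq. 2 only up to an error. We next describe how much of the classification survives such errors. Both results are proved in Appendix A.4.

### 3.1 Stability

**Proposition 1 (Stability).** *Fix a non-resonant $r$, a compact interval $\mathcal I$ of positive length, and $L,\delta,\eta>0$. There is $\varepsilon>0$ with the following property. Suppose that:*

- *$p_c\ge\delta$, $|z_c|\le L$, and $|r_c-r|\le\varepsilon$ for all $c$;*
- *the $q_c$ form an $\varepsilon$-dense subset of $\mathcal I$, and $H_c(\Lambda)-H_c(0)\ge\delta$ for some $c$;*
- *Eq. 2 holds within $\varepsilon$ for non-decreasing $L$-Lipschitz functions $m,g$ with $g(0)=0$.*

*Then there is a family satisfying the hypotheses of Theorem 2 such that each $(q_c,p_c,z_c)$ is within $\eta$ of one of its triples. Its two functions are within $\eta$ of $m$ on $\mathcal I+[0,L\Lambda]$ and of $g$ on $[0,\Lambda]$.*

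### 3.2 Resonant models

Resonance arises when a token consists of independent features whose shifts add.

**Proposition 2 (Realization).** *There is a six-token model, with context-dependent $p_c$, in which both scores satisfy Eq. 2 with logistic responses, $g_s(\lambda)=\lambda$, and $g_d(\lambda)=\alpha^{-1}\log\cosh(\omega\lambda)$. Here $\alpha,\omega>0$ are arbitrary. With larger vocabularies, exact solutions can have $m_d$ and $g_d$ arbitrarily close, on compact intervals, to any continuous non-decreasing function and to any $\kappa\lambda^2$ with $\kappa>0$.*

Non-resonance is therefore needed in Theorems 2 and 3. Perturbing the shifts of these models also shows that the tolerance in Proposition 1 cannot be uniform in $r$. Our results are consequently compatible with the approximate fits reported by Anonymous (2027).

## 4 Conclusions

Exact equivalence between steering and context is a structural property of a language model. For generic logit shifts, it holds only if the context acts as steering or sets the weight of a two-component mixture. The mixture explains a quadratic degradation effect as a difference in the variance of the shifts. A simultaneous linear concept effect requires resonance. Our results assume logits that are affine in the coefficient, and our stability statement gives no rate. Normalized readouts, steering through later nonlinear layers, and quantitative stability remain open.

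## Appendix A: Technical Results

Besides textbook analysis and algebra, we use two results.

- **Curve selection** (Łojasiewicz, 1965). If $x$ lies in the closure of a semianalytic set $S$, there is a real analytic arc that starts at $x$ and lies in $S$ for all small positive parameter values.
- **Ritt's theorem** (Ritt, 1929). An entire quotient of two exponential sums is an exponential sum. Consequently, an element of $\mathcal K$ without zeros or poles has the form $ae^{\omega\lambda}$.

Every nonzero $F\in\mathcal K$ satisfies $F\sim ae^{\omega\lambda}$ and $F'/F\to\omega$ as $\lambda\to+\infty$, where $\omega$ is the difference of the leading frequencies. Hence $\lambda\notin\mathcal K$, so $1$ and $\lambda$ are linearly independent over $\mathcal K$.

### A.1 Proof of Theorem 1

We first establish analyticity, then remove any motion of the frequencies, and finally count values in the complex plane. Write $G=g(\Lambda)>0$.

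**Step 1: Regularity.** Choose contexts with distinct scores $q_j\to q_0$, $q_j\ne q_0$, whose parameters $\theta_j=(p_j,z_j,r_j)$ converge to some $\theta_0$. The limiting curve $H_0=N_0/D_0$ satisfies Eq. 2, and $(q_0,q_0+G)\subset U$.

If $H_0$ or some $H_c$ were constant, $m$ would be constant on the corresponding interval. Every curve with an overlapping interval would be constant on an open set, hence constant by analyticity. Since $U$ is connected, all curves would be constant, contrary to Assumption 2. Thus all these curves are strictly increasing on $[0,\Lambda]$. It follows that $g$ is strictly increasing, and so is $m$ on $U$.

The functions

$$f_j=\frac{N_jD_0-N_0D_j}{q_j-q_0}=D_jD_0\,\frac{m(q_j+g)-m(q_0+g)}{q_j-q_0}$$

are uniformly bounded on $[0,\Lambda]$. Each is annihilated by $\prod_{y,y'}(\partial_\lambda-r_j(y)-r_0(y'))$. These monic operators have convergent coefficients. Their standard fundamental solutions therefore converge, locally uniformly on $\mathbb C$, to functions that are linearly independent on $[0,\Lambda]$. The coordinates of $f_j$ in these bases are thus bounded, and a subsequence of $f_j$ converges to an entire function $f$.

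Put $k=f/D_0^2$. Wherever $m$ is differentiable in $(q_0,q_0+G)$, we have $m'(u)=k(g^{-1}(u-q_0))$. The right side is continuous and $m$ is locally Lipschitz, so $m$ is $C^1$ on this interval, and $k\not\equiv0$. The inverse function theorem gives $g'=H_0'/k$ away from finitely many points. This meromorphic function has no pole on $[0,\Lambda]$, because $g$ is bounded. Hence $g$ is analytic on $[0,\Lambda]$, and $\xi:=1/g'$ extends meromorphically to $\mathbb C$.

We will also use the following consequence. Suppose $m$ agrees on a subinterval of $U$ with a function meromorphic on $\mathbb C$. Then it agrees with that function on all of $U$, by the identity theorem applied to Eq. 2 along overlapping intervals.

**Step 2: An analytic curve of solutions.** Fix $\lambda_*\in(0,\Lambda)$ with $g'(\lambda_*)\ne0$. Then $m(u)=H_0(g^{-1}(u-q_0))$ is analytic near $q_0+g(\lambda_*)$. For a small compact interval $J$ around $\lambda_*$, the function

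$$(q,\theta)\mapsto\int_J\big(N_\theta-m(q+g)D_\theta\big)^2\,d\lambda$$

is real analytic near $(q_0,\theta_0)$ and vanishes at $(q_j,\theta_j)$ for large $j$. Apply curve selection to the part of its zero set where $q\neq q_0$, and parametrize a subarc near $(q_0,\theta_0)$ by $q$. We obtain an open interval $I$ and analytic parameters $\theta(q)$ such that $H=N/D$ equals $m(q+g(\lambda))$ on $I\times J$. Consequently,

$$\mathcal LH=0,\qquad \mathcal L:=\partial_q-\xi\,\partial_\lambda.$$

For each $q\in I$, this identity extends to complex $\lambda$. Fix $q_*\in I$. Evaluating $\xi=\partial_qH/\partial_\lambda H$ at $q_*$ shows that $\xi=a+\lambda b$ with $a,b\in\mathcal K$.

**Step 3: Moving frequencies.** Let $E$ be the complex span of the functions $e^{\lambda r_y(q_*)}$, where $r_y(q)$ is the shift of token $y$ in $\theta(q)$. Let $E/E$ denote the set of quotients of elements of $E$. We show that either (i) holds, or $g'\in\mathcal K$ and $H(q,\cdot)\in E/E$ on a subinterval of $I$. If $r_c$ is independent of $c$, we keep it fixed in Step 2, and the second alternative is immediate.

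Let $\mathcal A$ consist of finite sums of products of an analytic function on $I$ and an element of $\mathcal K[\lambda]$. For each real analytic $\gamma$ with $\gamma(q_*)=0$, say that the elements of $e^{\gamma(q)\lambda}\mathcal A$ have degree $\gamma$.

The sum of these spaces is direct. Indeed, clearing denominators in a relation leaves a finite combination of the functions $\lambda^je^{(\gamma(q)+\omega)\lambda}$. These are linearly independent for all but countably many $q$. The derivation $\mathcal L$ preserves degrees, and token $y$ contributes to $N$ and $D$ in degree $r_y(q)-r_y(q_*)$.

Order degrees lexicographically by their Taylor coefficients at $q_*$, and write $A^\top$ for the highest component of $A$. If $\mathcal L(A/B)=0$ with $A,B\neq0$, comparing highest components in $B\,\mathcal LA=A\,\mathcal LB$ gives $\mathcal L(A^\top/B^\top)=0$. There are three cases.

- If $N^\top$ and $D^\top$ have equal degrees and $H=N^\top/D^\top$, the moving exponential cancels. This gives the second alternative.
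- If their degrees differ, take $(A,B)=(N,D)$.
- Otherwise, take $(A,B)=(ND^\top-DN^\top,\,DD^\top)$. Then $A/B=H-N^\top/D^\top$ is annihilated by $\mathcal L$, and $A^\top$ has lower degree than $B^\top$.

In the last two cases, $\mathcal L$ annihilates $A^\top/B^\top=e^{\gamma(q)\lambda}F$, where $\gamma$ is nonconstant and $F\neq0$ is a quotient of exponential sums with fixed frequencies and analytic coefficients. Shrink $I$ so that $\gamma'$ and all nontrivial coefficients have no zeros. Separating the coefficients of $\lambda$ and $1$ over $\mathcal K$ gives

$$\gamma'=b\Big(\frac{\partial_\lambda F}{F}+\gamma\Big),\qquad \frac{\partial_qF}{F}=a\Big(\frac{\partial_\lambda F}{F}+\gamma\Big).\tag{A.1}$$

In particular, $b\ne0$ and $\partial_\lambda F/F+\gamma=\gamma'/b$. As $\lambda\to+\infty$, the quotient $\partial_\lambda F/F$ tends to a number $\omega$ independent of $q$.

Suppose $1/b$ has a pole. A logarithmic derivative has simple poles with integer residues, so $\gamma'$ takes values in a discrete set and is constant. Then $\gamma'/b$ is independent of $q$, and so is its limit $\omega+\gamma(q)$. This is a contradiction.

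Hence $F(q,\cdot)$ has no zeros or poles, and $F=C(q)e^{\omega\lambda}$. By Eq. A.1, $a$ and $b$ are constants. Since $g'=1/(a+b\lambda)$ is finite and nonnegative at zero, (i) holds.

**Step 4: Continuation to the plane.** Assume the second alternative. Choose an interior point $\bar q$ of its interval, and define

$$\mu(t)=m\big(\bar q+g(\lambda_*)+t\big),\qquad \tilde g=g-g(\lambda_*).$$

The function $\mu$ extends holomorphically near zero, and $\mu(t+\tilde g)\in E/E$ for small real $t$. Let $\ell$ be the local inverse of $\tilde g$, holomorphic on $|u|<\rho$, and let $(e_i)$ be a basis of $E$.

Suppose $\mu$ is meromorphic on $|t|<R$. The germ $\mu(t+\tilde g)$ belongs to $E/E$ exactly when the functions $e_i(\ell(u))$ and $\mu(t+u)e_i(\ell(u))$ are linearly dependent. Their Wronskian in $u$ is meromorphic on the convex domain $\{|u|<\rho,\ |t+u|<R\}$. It vanishes for small real $t$ and small $u$, so it vanishes identically.

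Thus, for each $|t|<R$, there is $h_t\in E/E$ with

$$h_t=\mu(t+\tilde g)\quad\text{near }\lambda_*.\tag{A.2}$$

The formula $\mu(t+u)=h_t(\ell(u))$ extends $\mu$ to the disc of radius $\rho$ about $t$. Two such extensions agree on their overlap, since it contains the midpoint of the centers, near which both equal $\mu$. Hence $\mu$ extends to $|t|<R+\rho$.

By induction, $\mu$ is meromorphic on $\mathbb C$, and Eq. A.2 holds for every $t\in\mathbb C$. It persists when $\tilde g$ is continued along any path avoiding the poles of $g'$.

**Step 5: Counting values.** There is $\delta>0$ such that every nonzero element of $E$ has at most $n-1$ zeros in any disc of radius $\delta$. Otherwise, since $E$ is translation invariant, we could normalize a sequence of elements with $n$ zeros in discs shrinking to the origin. By Hurwitz's theorem, a nonzero limit would vanish there to order at least $n$, which the Vandermonde determinant excludes. So each $h_t$ takes any finite value at most $n-1$ times in such a disc.

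If $g'$ is constant, (i) holds with $\beta=0$. Otherwise, by Ritt's theorem, $g'$ has a pole or is a nonconstant exponential sum. We distinguish two cases.

*Case A: $g'$ has a simple pole $\lambda_0$, with residue $1/\alpha$.* Continuing Eq. A.2 around $\lambda_0$ shows that $\mu$ has period $2\pi i/\alpha$. Thus $\mu(t)=\Phi(e^{\alpha t})$ with $\Phi$ meromorphic on $\mathbb C\setminus\{0\}$. The function $w=e^{\alpha\tilde g}$ is a local coordinate vanishing at $\lambda_0$, and $h_t=\Phi(e^{\alpha t}w)$. For some fixed $\epsilon>0$, therefore, $\Phi$ takes each finite value at most $n-1$ times on $0<|w|<\epsilon|e^{\alpha t}|$. Since $t$ is arbitrary, the same holds on $\mathbb C\setminus\{0\}$. By Picard's theorem, $\Phi$ is rational, and its degree is at most $n-1$.

*Case B: $g'$ has a multiple pole or is a nonconstant exponential sum.* Let $\lambda_j$ tend to that pole, or to an end of the real line at which $|g'|\to\infty$. In either situation,

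$$\frac{g'(\lambda_j+v/g'(\lambda_j))}{g'(\lambda_j)}\to1\quad\text{locally uniformly in }v\in\mathbb C.$$

At a multiple pole $\lambda_0$, this holds because $1/g'(\lambda_j)=o(|\lambda_j-\lambda_0|)$. Choose a branch of $\tilde g$ near $\lambda_j$ and put $t_j=-\tilde g(\lambda_j)$. Then

$$h_{t_j}\big(\lambda_j+v/g'(\lambda_j)\big)=\mu(\psi_j(v)),$$

where $\psi_j(v)\to v$ locally uniformly. If $\mu$ took a finite value at $n$ distinct points, Hurwitz's theorem would give $n$ preimages of that value under $h_{t_j}$ within distance $\delta$ of $\lambda_j$, for large $j$. This is impossible. By Picard's theorem, $\Phi:=\mu$ is rational of degree at most $n-1$.

**Step 6: The exchange rate.** Consider the subfield of $\mathbb C(w)$ generated by all dilates $\Phi(sw)$ in Case A, or by all translates $\Phi(t+w)$ in Case B. By Lüroth's theorem, it equals $\mathbb C(\varphi)$ for some rational $\varphi$. A dilate, respectively translate, of $\varphi$ is another generator, hence a Möbius function of $\varphi$. The finite set of critical points of $\varphi$ is therefore invariant under all dilations, respectively translations.

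In Case B, this set lies in $\{\infty\}$, so $\varphi$ has degree one. In Case A, it lies in $\{0,\infty\}$, so $\varphi$ is a Möbius function of some power $w^d$. Replacing $\alpha$ by $d\alpha$ does not increase the degree of $\Phi$ and reduces to $d=1$.

In both cases, $w$ is now a rational function of finitely many of the generators. By Eq. A.2, $e^{\alpha g}\in\mathcal K$ in Case A and $g\in\mathcal K$ in Case B. In Case A, the periods of $\mu$ are exactly $(2\pi i/\alpha)\mathbb Z$. Since $\mu$ is real on the real axis, this set is invariant under conjugation, so $\bar\alpha=\pm\alpha$. Absorbing the translation into $\Phi$ and applying the last observation of Step 1 proves (ii).

**Sharpness.** Take $\mathcal V=\{0,\dots,n-1\}$ and $r(y)=y$. Draw $K\in\{0,\dots,n-1\}$ with probability proportional to $e^{q_cK}$, draw $y\sim\mathrm{Binomial}(K,\frac12)$, and set $z_c(y)=\mathbb E[K\mid y]$. With $W=(1+e^\lambda)/2$, we have $D_c=\mathbb E[W^K]$ and $N_c=\mathbb E[KW^K]$. Equation 2 therefore holds with

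$$g=\log W,\qquad m(u)=\frac{\sum_{j<n}je^{ju}}{\sum_{j<n}e^{ju}}.$$

Case (i) fails. The denominator has simple roots as a polynomial in $e^u$, so $m$ has degree $n-1$ in $e^u$. Its periods are exactly $2\pi i\mathbb Z$, since $m(u)\sim e^u$ as $\operatorname{Re}u\to-\infty$. No other $\alpha$ gives a smaller degree. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

Let $E$ be the span of the functions $e^{\lambda r(y)}$. For $A\in E$, let $\hat A\in\mathcal K[X]$ be obtained by replacing $e^{\lambda r(y_*)}$ with an indeterminate $X$.

**Lifting identities.** Suppose a homogeneous complex polynomial of degree at most $2n-2$ vanishes at some elements of $E$. Expand it, and group the terms by the number of occurrences of $y_*$. By non-resonance, different groups have disjoint sets of frequencies, so each group vanishes. The polynomial therefore also vanishes at the lifted elements.

**Uniqueness of representations.** The function $\hat H_c=\hat N_c/\hat D_c$ is nonconstant in $X$. Otherwise it would equal the ratio $z_c(y_*)$ of leading coefficients, and $H_c$ would be constant. Thus $\hat H_c$ is a Möbius function of $X$ over $\mathcal K$, and $\hat N_c,\hat D_c$ are coprime.

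If $H_c=A/B$ with $A,B\in E$, lifting gives $\hat A\hat D_c=\hat B\hat N_c$. Hence $(\hat A,\hat B)=f\cdot(\hat N_c,\hat D_c)$ for some $f\in\mathcal K$. The coefficient of $X$ in $\hat B$ shows that $f\in\mathbb C$. So $H_c$ determines $(N_c,D_c)$ up to a common scalar.

**Linear exchange rate.** Suppose $g=\kappa\lambda$. If $0\le t=q_{c'}-q_c<G$, Eq. 2 gives $H_{c'}(\lambda)=H_c(\lambda+t/\kappa)$ on an interval, hence identically. Uniqueness yields $z_{c'}=z_c$ and $p_{c'}\propto p_ce^{tr/\kappa}$. Since $U$ is connected, any two contexts are joined by a finite chain of such comparisons. This proves (i).

**Nonlinear exchange rate.** By Theorem 1, $m$ agrees on $U$ with a meromorphic function $\mu$. Moreover, any two curves $H_c,H_{c'}$ are rational functions, of degree at most $n-1$, of one common function. An irreducible factor of their resultant gives an irreducible $S\in\mathbb C[Y,Z]$, of degree at most $n-1$ in each variable, with $S(H_c,H_{c'})=0$.

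Multiplying by $(D_cD_{c'})^{n-1}$ and lifting gives $S(\hat H_c,\hat H_{c'})=0$. Both lifted functions are Möbius in $X$, so $\hat H_{c'}=M(\hat H_c)$ for a Möbius map $M$ over $\mathcal K$. The polynomial of bidegree $(1,1)$ defining the graph of $M$ therefore divides $S$ in $\mathcal K[Y,Z]$. An irreducible complex polynomial remains irreducible over every extension field. Hence $S$ itself has bidegree $(1,1)$, and $H_{c'}$ is a Möbius function of $H_c$ with complex coefficients.

By Eq. 2 and the identity theorem, $\mu(u+q_{c'}-q_c)$ is the same Möbius function of $\mu(u)$. The Schwarzian derivative of $\mu$ thus has every $q_{c'}-q_c$ as a period. These differences include arbitrarily small nonzero numbers, so the Schwarzian is constant. Consequently, $\mu$ is a Möbius function of $u$ or of an exponential, and $\mu'=Q(\mu)$ with $\deg Q\le2$. The polynomial $Q$ is real because $m$ is.

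It follows that

$$H_c=T_t(H_o)=\frac{a_tN_o+b_tD_o}{a_t'N_o+b_t'D_o}.$$

Uniqueness of representations gives Eq. 3. ∎

**Proof of Corollary 1.** Case (ii) of Theorem 2 applies. A nonconstant solution never meets a zero of $Q$, so $Q(m)>0$ on $U$.

If $m'$ has a strict local maximum, then $Q$ has a positive strict local maximum. It is therefore a concave quadratic with roots $z_-<z_+$ enclosing $m(U)$.

If instead $z_c=z$ for all $c$, each $z(y)$ is fixed by $T_t$ for arbitrarily small $t\ne0$, since the reference context is arbitrary. Hence $Q(z(y))=0$. The vector $z$ is nonconstant, so its values are exactly the two roots $z_\pm$ of $Q$, and these again enclose $m(U)$.

In both cases, integrating $m'=Q(m)$ gives the stated logistic function. Rescale the token scores so that $z_-=0$ and $z_+=1$. Then $T_t(v)=e^{\alpha t}v/(1-v+e^{\alpha t}v)$ and $H_o(0)=\pi_o$. Set

$$P_1=\frac{p_oz_o}{\pi_o},\qquad P_0=\frac{p_o(1-z_o)}{1-\pi_o}.$$

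Both have mass one, and both are nonnegative if $0\le z_o\le1$. Equation 3 becomes the first two identities in Eq. 4. The third follows from $\alpha g(\lambda)=\operatorname{logit}H_o(\lambda)-\operatorname{logit}\pi_o$. ∎

### A.3 Proof of Theorem 3

The function $g_d$ is nonconstant and $g_d'(0)=0$, so the degradation score falls under case (ii) of Theorem 2. Hence $\Pi=\operatorname{span}(p_c,p_cd_c)$ is a fixed plane. Differentiating Eq. 2 at zero gives

$$\operatorname{Cov}_{p_c}(d_c,r)=0\quad\text{for every }c.\tag{A.3}$$

Two nonconstant functions on two tokens have nonzero covariance, so $n\ge3$.

Suppose the concept score falls under case (i). Then $\Pi$ contains $p_oe^{tr/\kappa}$ for infinitely many real $t$. These vectors span $\mathbb R^n$, because a nonzero real exponential sum has finitely many real zeros. This contradicts $n\ge3$.

The concept score therefore falls under case (ii), and $\operatorname{span}(p_c,p_cs_c)$ is also a fixed plane. If two of the distributions $p_c$ differ, they span both planes. Then $s_c$ is an affine function of $d_c$, and Eq. A.3 gives $\operatorname{Cov}_{p_c}(s_c,r)=0$. However, this covariance equals $Q_s(m_s(q))\,g_s'(0)$, where $q$ is the concept context score. It is nonzero, because a nonconstant Riccati solution never meets a zero of $Q_s$.

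All the $p_c$ are therefore equal. Any difference of averages of $\log p_c$ is then zero, whereas $r$ has distinct entries. ∎

### A.4 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Suppose the claim fails along a sequence of families with $\varepsilon\to0$. Their functions $m$ and $g$ are uniformly Lipschitz and uniformly bounded on compact sets. Along a subsequence, they converge locally uniformly, and the closures of the sets of triples $(q_c,p_c,z_c)$ converge in Hausdorff distance.

Regard each limiting triple as a context with shifts $r$. The limiting family has full support and satisfies Eq. 2 exactly. Its context scores fill $\mathcal I$, and one of its curves increases by at least $\delta$. It therefore satisfies Assumptions 1 and 2. Late members of the subsequence are within $\eta$ of it, a contradiction. ∎

**Proof of Proposition 2.** Fix $k\ge1$, $h\in\mathbb R$, and a continuous non-decreasing $\psi:[0,1]\to\mathbb R$. Let $\mathcal V=\{0,1\}\times\{-1,0,1\}^k$. At context scores $(q^s,q^d)$, draw the coordinates independently, with

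$$\Pr(y_0=1)=\sigma(q^s),\qquad \Pr(y_i=1)=\Pr(y_i=-1)=\tfrac12\sigma(\alpha q^d-h)\quad(1\le i\le k).$$

Define

$$r(y)=y_0+\omega\sum_{i=1}^k y_i,\qquad s(y)=y_0,\qquad d(y)=\psi\Big(\frac1k\sum_{i=1}^k|y_i|\Big).$$

Tilting preserves independence. It multiplies the odds of $y_0=1$ by $e^\lambda$ and the odds of $y_i\ne0$ by $\cosh(\omega\lambda)$. Thus Eq. 2 holds for both scores, with the stated $g_s$ and $g_d$, with $m_s=\sigma$, and with

$$m_d(u)=\sum_{j=0}^k\binom kj\pi^j(1-\pi)^{k-j}\,\psi(j/k),\qquad \pi=\sigma(\alpha u-h).$$

This Bernstein polynomial is non-decreasing in $\pi$. Taking $k=1$ and $\psi(v)=v$ gives the six-token model.

For the approximation, set $\alpha=\omega^2/(2\kappa)$, so that $g_d\to\kappa\lambda^2$ locally uniformly as $\omega\to0$. Fix a sufficiently small $\omega$, and choose $\psi$ so that $\psi(\sigma(\alpha u-h))$ equals the target response on the given interval. Bernstein's theorem then gives uniform convergence of $m_d$ to the target as $k\to\infty$. ∎
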